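\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\rr}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lower bounds for multilevel methods in sparse elliptic control with piecewise constant controls and vanishing Tikhonov parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

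\begin{document}
\maketitle

\begin{abstract}
Multigrid methods solve smooth linear-quadratic elliptic control problems at a rate that depends neither on the mesh size $h$ nor on the Tikhonov parameter $\alpha$. We show that this robustness does not extend to a standard nonsmooth problem: $L^1$-regularized control of the Poisson equation on the unit square, with mass-lumped piecewise linear states and piecewise constant controls on a uniform mesh. For $0\le\alpha\le h^{20}$, reaching the objective accuracy $h^{20}$ for all targets in a fixed bounded set takes at least $h^{-2/3}$ V-cycles or $h^{-1/2}$ W-cycles, up to logarithms. These bounds hold for arbitrary nonlinear smoothers, transfers and coarse models that act locally and in parallel on polylogarithmically many bits per node. They need no complexity-theoretic hypothesis, and they follow from a communication bound that is sharp up to logarithms. We also show that, for $\alpha=0$, a nearly linear-time solver of any kind would yield one for dense linear programming. Both results extend to a cubic state equation under an explicit bound on the sparsity weight.
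\end{abstract}

\section{Introduction}

We study how fast multilevel methods can solve the composite problem
\begin{equation}\label{obj}
\text{minimize } F(z)\coloneqq \frac12\|S(z)-w\|^2+\frac\alpha2\int_\Omega z^2+\beta\int_\Omega|z|\quad\text{subject to } |z|\le K,
\end{equation}
where $\Omega=(0,1)^2$, $w$ is a given target, and $u=S(z)$ solves $-\Delta u+\nu u^3=z$ with zero boundary values and $\nu\in\{0,1\}$. The $L^1$-term promotes sparse controls \cite{stadler}. Controls are piecewise constant and states are piecewise linear, which is one of the most common discretizations \cite{act,chw}.

For $\nu=\beta=0$ and $K=\infty$ the problem is quadratic, and there are multigrid methods whose rate is independent of both $h$ and $\alpha$ \cite{ssz}. Some nonsmooth problems behave almost as well. For the planar obstacle problem, multigrid rates deteriorate only by powers of $|\log h|$ \cite{tai,gk,ssc}. Its analogue on graphs can be solved in nearly linear time \cite{cpw}.

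Baraldi, Hinterm\"uller and Wang \cite{bhw} recently extended the recursive trust-region method of \cite{gst} to composite objectives. They test it on \eqref{obj} with these finite element spaces and observe that a second level saves work. Other multilevel schemes for nonsmooth terms are proposed in \cite{adv,gv}, and a domain decomposition preconditioner for sparse control in \cite{akr}. These works raise a common question: can a suitable coarse model of the nonsmooth term restore the robustness of smooth multigrid? Particular algorithms are known to be mesh dependent on certain constrained problems \cite{ph}. We are not aware of a lower bound that applies to every coarse model.

Two bodies of work outside numerical analysis come closest to our answer. First, several structured problems are known to be as hard as general linear systems or linear programs \cite{dlo,kz,pw,dkz}. Among these, the theorem of De Loera and Onn \cite{dlo} also encodes a program in the right-hand side of a fixed family of matrices. Second, pointer chasing is the classical example of a task that needs many rounds of communication \cite{ps,nw}. Langberg et al.\ \cite{llmr} treat a version with matrices over $\mathbb F_2$ on a line network. We need a real version that survives rounding errors, and in that setting partial knowledge of a vector can be passed on without loss.

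Under Assumption \ref{ass}, which for $\nu=0$ only requires $\beta>0$, we prove three results on the mass-lumped discretization of \eqref{obj} on a uniform mesh.
\begin{enumerate}
\item By varying only the target within a bounded set, the problem with $\alpha=0$ encodes every feasible system of $k$ linear inequalities on $[-1,1]^k$ with $L$-digit coefficients. The mesh has $O(k^2L^2)$ triangles (Theorem \ref{thm:lp}).
\item Let $\alpha\le h^{20}$, and distribute the mesh over processors in blocks of $\sigma\times\sigma$ squares, where $|\log h|^5\le\sigma\le(h|\log h|)^{-1}$. To reach the accuracy $h^{20}$ in fewer than $c(\sigma h)^{-2}$ rounds, some processor must send $\tOm(\sigma^2)$ bits in the worst case (Theorem \ref{thm:main}). Up to logarithms, this is all of its data. For the quadratic problem, two rounds and $\tO(\sigma)$ bits suffice.
\item For the same $\alpha$ and accuracy, every multilevel method with local parallel updates and $\tO(1)$ bits per node needs $\tOm(h^{-2/3})$ V-cycles or $\tOm(h^{-1/2})$ W-cycles. A polynomial bound holds for every cycle index below $4$ (Corollary \ref{cor:cycles}).
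\end{enumerate}
The exponent $20$ is not optimized. A method with a contraction factor uniform in $h$, $\alpha$ and $w$ would reach any fixed power of $h$ in $O(|\log h|)$ cycles, so the class above contains no such method. The results concern algebraic convergence in the worst case. They do not apply to a fixed $\alpha>0$, and they do not exclude fast computation up to discretization accuracy.

Section \ref{sec:pre} fixes the discrete problem, and Section \ref{sec:alg} defines the algorithms under consideration. In Section \ref{sec:emb} we embed linear programs into \eqref{obj}. Section \ref{sec:low} contains the lower bounds.

Throughout, $n=1/h\ge32$ is a power of two and logarithms are binary. The symbols $\tO$ and $\tOm$ hide fixed powers of $\log n$. Positive constants $c,C$ depend only on $\beta,K,\nu$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $P_V$ for the orthogonal projection onto a subspace $V$, and $P_V^\perp=I-P_V$.

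\section{Preliminaries}\label{sec:pre}

\subsection{The discrete problem}
We label the nodes by $(i,j)$ with $0\le i,j\le n$. Each mesh square is split into a \emph{lower} triangle $\{(i,j),(i+1,j),(i+1,j+1)\}$ and an \emph{upper} triangle $\{(i,j),(i,j+1),(i+1,j+1)\}$. Let $\cT$ be the set of triangles and $\cN$ the set of interior nodes. Controls lie in $\rr^\cT$. States and targets lie in $\rr^\cN$, which carries the lumped inner product $\langle u,v\rangle=h^2\sum_au_av_a$ and its norm $\|\cdot\|$. With nodal quadrature for the cubic term, the finite element state equation is
\begin{equation}\label{state}
Au+\nu u^3=Bz,\qquad (Bz)_a\coloneqq\frac16\sum_{\tau\ni a}z_\tau\quad(a\in\cN),
\end{equation}
where $A$ is the five-point approximation of $-\Delta$. From now on $S(z)$ is the unique solution of \eqref{state}, and \eqref{obj} denotes the discrete problem. An \emph{$\epsilon$-minimizer} is a feasible control with $F(z)\le\min F+\epsilon$.

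\begin{assumption}\label{ass}
We have $\beta>0$ and $K\in(0,\infty]$. Either $\nu=0$, or $\nu=1$ and $2\beta K^{1/3}<1$.
\end{assumption}
This assumption is in force unless stated otherwise. It covers the values $\nu=1$, $K=25$ and $\beta\in\{0.01,0.05\}$ used in \cite{bhw}. The discrete maximum principle gives $\|A^{-1}\|_\infty\le1/8$. It also shows that $S(z)\ge0$ if $z\ge0$, and that $\|S(z)\|_\infty\le K^{1/3}$ for feasible $z$ if $\nu=1$.

\subsection{Loads and their preimages}
The \emph{color} of the node $(i,j)$ is $i+j\in\mathbb Z_3$. Every triangle has one node of each color. For a function $\psi$ on all $(n+1)^2$ nodes, set
\[
(D\psi)_\tau\coloneqq\pm\sum_{a\in\tau}\psi_a,
\]
with the plus sign on lower triangles and the minus sign on upper ones.

\begin{lemma}\label{lem:ker}
Every $z\in\rr^\cT$ can be written as $z=D\psi+z'$ with $\|z'\|_\infty\le6n\|Bz\|_\infty$. Moreover, $B$ has a right inverse of maximum norm at most $6n$.
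\end{lemma}
\begin{proof}
Put $6$ on the lower and $-6$ on the upper triangle of a square. The image under $B$ is $1$ at the lower right corner, $-1$ at the upper left corner, and zero elsewhere. Adding such controls along an antidiagonal, from $a\in\cN$ to the boundary, gives a preimage of the unit vector at $a$. Each triangle is used for at most $n$ nodes $a$, which proves the second claim.

It remains to show that $\ker B$ is the range of $D$. Lower and upper triangles alternate around an interior node, and each neighbor of that node lies in two consecutive ones. Hence $BD=0$. If $D\psi=0$, comparing adjacent triangles shows that $\psi$ depends only on the color, and that its three values sum to zero. Thus $D$ has rank $(n+1)^2-2=2n^2-(n-1)^2=\dim\ker B$.
\end{proof}

\begin{definition}
A load $g\in\rr^\cN$ is \emph{regular} if $g=Bz^*$ for some $z^*$ with $0\le z^*\le6$ that vanishes outside $\Omega_0\coloneqq[\frac14,\frac34]^2$. We call such a $z^*$ a \emph{witness}. An \emph{$\eta$-preimage} of $g$ is a control with $z\ge-\eta$ and $\|Bz-g\|_\infty\le\eta$.
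\end{definition}

Fix $\chi\in C^2(\overline\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $\Omega_0$ and $\chi=0$ on $\partial\Omega$, and use the same letter for its piecewise linear interpolant. Let $\rho=\min\{1,K\}/6$. For a regular load $g$, define $\bar u$ and $\bar w$ by
\begin{equation}\label{target}
A\bar u+\nu\bar u^3=\rho g,\qquad \bar w\coloneqq\bar u+\beta(A\chi+3\nu\bar u^2\chi).
\end{equation}
Since $0\le\rho g\le1$, the iteration
\begin{equation}\label{picard}
u\gets A^{-1}(\rho g-\nu u^3)
\end{equation}
maps the unit ball of the maximum norm into the ball of radius $1/4$ and contracts by the factor $3/8$. In particular, $0\le\bar u\le1/4$. As $A\chi$ is bounded independently of $h$, we can fix a constant $w_{\max}$ with $\|\bar w\|_\infty\le w_{\max}-1$ for all $h$ and $g$.

\begin{lemma}\label{lem:load}
Let $g$ be regular, $0\le\alpha\le\epsilon\le1$, and $\|w-\bar w\|_\infty\le\sqrt\epsilon$. If $z$ is an $\epsilon$-minimizer, then $z/\rho$ is a $Cn^3\sqrt\epsilon$-preimage of $g$. If $\epsilon=0$, then $\rho z^*$ is a minimizer for every witness $z^*$.
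\end{lemma}
\begin{proof}
The control $\rho z^*$ is feasible, has the state $\bar u$, and satisfies $|z^*|=\chi z^*$. Let $z$ be feasible, $u=S(z)$ and $v=u-\bar u$. Because $\int\chi z=\langle\chi,Bz\rangle$, we have
\[
\int|z|-\int|\rho z^*|=\int(|z|-\chi z)+\langle A\chi+3\nu\bar u^2\chi,v\rangle+\nu\langle\chi(u+2\bar u),v^2\rangle .
\]
Together with \eqref{target} and $\rho z^*\le1$, this gives
\begin{align*}
F(z)-F(\rho z^*)&\ge\tfrac12\|v\|^2+\nu\beta\langle\chi(u+2\bar u),v^2\rangle+\langle\bar w-w,v\rangle+\beta\int(|z|-\chi z)-\tfrac\alpha2\\
&\ge c\|v\|^2-\sqrt\epsilon\,\|v\|+\beta\int\max\{-z,0\}-\tfrac\epsilon2 .
\end{align*}
For $\nu=1$, the last step uses $u+2\bar u\ge-K^{1/3}$ and Assumption \ref{ass}. The second claim follows. For an $\epsilon$-minimizer the left side is at most $\epsilon$, so $\|v\|^2+\int\max\{-z,0\}\le C\epsilon$. Hence $z\ge-Cn^2\epsilon$ and $\|v\|_\infty\le Cn\sqrt\epsilon$. Finally, $Bz-\rho g=Av+\nu(u^3-\bar u^3)$ has maximum norm at most $Cn^2\|v\|_\infty$.
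\end{proof}

\section{Multilevel algorithms and their communication}\label{sec:alg}

We say that an algorithm \emph{solves} \eqref{obj} if, for every $w$ with $\|w\|_\infty\le w_{\max}$, it returns an $h^{20}$-minimizer with probability at least $2/3$. The mesh and all parameters other than $w$ are known in advance. To cover every coarse model at once, we charge only for information that moves between subdomains.

\begin{definition}\label{def:block}
Let $\sigma\le n$ be a power of two, and tile the mesh by \emph{blocks} of $\sigma\times\sigma$ squares. Assign the lower left corner of each square to the block of that square, and the remaining nodes to any block containing them. In a \emph{block algorithm}, each block has a processor that knows $w$ at its nodes. The processors have unlimited computing power and share a random string. In each of $R$ rounds, they simultaneously broadcast bit strings, whose lengths are determined by the earlier rounds and the random string. Each processor sends at most $b$ bits in total, and finally outputs the control on its triangles.
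\end{definition}

Linear problems are cheap in this model, by the usual substructuring argument.

\begin{lemma}\label{lem:lin}
Let $G$ be a symmetric positive definite matrix on $\rr^\cN$ that is known to all processors and couples only nodes at distance $O(h)$. Let the entries of $f$ be distributed over the processors. Suppose that $\|f\|_\infty$ and the spectral norms of $G$ and $G^{-1}$ are at most $n^p$, where $p\ge1$. Then one round with $O(p\sigma\log n)$ bits per processor gives each processor its part of $G^{-1}f$ up to the error $n^{-p}$.
\end{lemma}
\begin{proof}
Write $G=G_0+G_1$, where $G_0$ is the block diagonal part. The vector $y=G_0^{-1}f$ is computed locally, has size $n^{O(p)}$, and satisfies $G^{-1}f=y-G^{-1}G_1y$. The product $G_1y$ involves only $O(\sigma)$ entries of $y$ from each block. It suffices to broadcast these with $O(p\log n)$ digits.
\end{proof}

\begin{proposition}\label{prop:upper}
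Let $0\le\alpha\le1$.
\begin{enumerate}
\item For $\nu=\beta=0$ and $K=\infty$, a block algorithm with $R=2$ and $b=O(\sigma\log n)$ solves \eqref{obj}.
\item Under Assumption \ref{ass}, a block algorithm with $R=1$ and $b=O(\sigma^2\log n)$ solves \eqref{obj}.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first claim, let $(BB^\top+\frac\alpha2A^2)q=Aw$ and $z=B^\top q$. Then $S(z)-w=-\frac\alpha2Aq$, so the optimality condition $B^\top A^{-1}(S(z)-w)+\frac\alpha2z=0$ holds. By Lemma \ref{lem:ker}, the inverse of the system matrix is polynomially bounded. We compute $q$ by Lemma \ref{lem:lin} and use a second round to form $B^\top q$.

For the second claim, the processors broadcast $w$ with $O(\log n)$ digits, and all compute the same minimizer for the rounded target $w'$. Comparison with $z=0$ shows that the optimal states for $w$ and $w'$ are bounded in $\|\cdot\|$. Exchanging the targets therefore changes the objective at these minimizers by at most $C\|w-w'\|$.
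\end{proof}

\begin{definition}\label{def:ml}
For $0\le j\le\log n$, \emph{level $j$} consists of the nodes of the mesh of width $2^jh$. A \emph{multilevel method} stores $\tO(1)$ bits at each node of each level. Initially only the data on level $0$ depend on $w$, each through the value at its own node. A \emph{step on level $j$} is one of two operations:
\begin{enumerate}
\item All nodes of level $j$ simultaneously replace their data by arbitrary, possibly random, functions of the data within distance $O(2^jh)$ on levels $j-1$, $j$ and $j+1$.
\item One stored fixed-point number per node is summed over level $j$, and the sum is given to all nodes of that level.
\end{enumerate}
The choice of each step may depend on the sums computed so far. A \emph{cycle of index $\gamma\ge1$} is a sequence of steps, of which $\tO(\gamma^j)$ are on level $j$, for each $j$. The control on a square is read from the level-$0$ data at its lower left corner.
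\end{definition}

V-cycles, F-cycles and additive methods have index $1$, and W-cycles have index $2$. The usual recursive cycle has linear cost exactly when $\gamma<4$. The first operation covers Jacobi, multicolor and proximal gradient smoothers, truncation by active sets, and nonlinear or data-dependent transfers and coarse models. The second covers line searches, trust-region tests and Krylov coefficients. A multigrid Poisson solve to $\tO(1)$ digits is itself a cycle of index $1$.

\begin{lemma}\label{lem:cycle}
Let $\mu=\log\gamma$. A block algorithm can execute a cycle of index $\gamma$ in $\tO(\sigma^\mu)$ rounds with $\tO(\sigma^{\max\{1,\mu\}})$ bits per processor.
\end{lemma}
\begin{proof}
Let $\sigma=2^J$. A step on a level $j\le J$ takes one round. Each processor sends either a partial sum, or its data on levels $j-1,j,j+1$ within distance $O(2^jh)$ of the block boundary. These are $\tO(\sigma2^{-j})$ bits. After a step on level $J$, each processor also broadcasts the new data of its $O(1)$ nodes on that level. All processors then know all levels $j\ge J$, so steps on levels $j>J$ are free. Summing $\gamma^j$ and $\gamma^j\sigma2^{-j}$ over $j\le J$ proves the claim.
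\end{proof}

\section{Embedding linear programs}\label{sec:emb}

If a load vanishes at a node, every nonnegative preimage vanishes on the six adjacent triangles. By Lemma \ref{lem:ker}, the difference of two such preimages has a potential $\psi$ that depends only on the color near that node. We use connected sets of such nodes as registers.

\subsection{Direction networks}
Let $E=\{p\in\rr^{\mathbb Z_3}:p(0)+p(1)+p(2)=0\}$. For a color $\omega$, define $d_\omega\in E$ by $d_\omega(\omega)=0$, $d_\omega(\omega+1)=-1$ and $d_\omega(\omega+2)=1$. Then $d_0+d_1+d_2=0$. The following is a variant of the direction networks of rigidity theory \cite{whiteley}.

\begin{definition}
A \emph{network} is a directed graph in which each edge $e$ has a color $\omega_e$ and an interval $[l_e,r_e]\subset[-2,2]$. An \emph{$\eta$-solution} consists of positions $p_v\in E$ and lengths $\varphi_e\in[l_e-\eta,r_e+\eta]$ such that
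\[
\|p_{v'}-p_v-\varphi_ed_{\omega_e}\|_\infty\le\eta\quad\text{for every edge }e=(v,v').
\]
A \emph{solution} is a $0$-solution. A \emph{grid network} is a network whose graph is a subgraph of an axis-parallel grid of spacing $8h$, with vertices at mesh nodes in $[\frac13,\frac23]^2$ and edges directed rightward or upward.
\end{definition}

We attach a load to a grid network as follows. On each edge $e$, exactly one of the three nodes at distance $3h$, $4h$ or $5h$ from the tail has color $\omega_e$. Call it the \emph{gap} of $e$, and call all other nodes on the graph \emph{dead}. The gaps divide the dead nodes into clusters, one for each vertex $v$. The \emph{patch} of $v$ is the set of triangles that contain a dead node of its cluster. A patch has boundedly many triangles and is connected through shared sides.

Every gap is at least $3h$ away from all vertices. Hence two dead nodes of different clusters are within maximum distance $2h$ only if they lie on the same edge, directly on either side of its gap. Their only common mesh neighbor is then that gap. It follows that different patches share no nodes except gaps.

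Consider a horizontal edge $e=(v,v')$ of color $\omega$, and put the origin at its gap. Four of the six triangles at the gap belong to the patches of $v$ and $v'$. The other two are
\[
\{(0,0),(-1,-1),(0,-1)\}\quad\text{and}\quad\{(0,0),(0,1),(1,1)\}.
\]
In each of them, the second node has color $\omega+1$ and lies in the patch of $v$, while the third has color $\omega+2$ and lies in the patch of $v'$. Reflection in the diagonal gives the same description for vertical edges. In both cases one of the two triangles is lower and the other is upper. We call them $\tau_e$ and $\tau_e'$, respectively. Now set $g=B\bar z$, where
\begin{equation}\label{zbar}
\bar z_\tau\coloneqq\begin{cases}
0&\text{if $\tau$ lies in a patch or outside $\Omega_0$},\\
-l_e&\text{if }\tau=\tau_e,\\
r_e&\text{if }\tau=\tau_e',\\
3&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:net}
The load $g$ of a grid network has the following properties.
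\begin{enumerate}
\item If there is a solution with $\|p_v\|_\infty\le1$ for all $v$, then $g$ is regular and has a witness with $z^*_{\tau_e}+l_e=\varphi_e$ for all $e$.
\item If $z$ is an $\eta$-preimage of $g$, then the numbers $\varphi_e=z_{\tau_e}+l_e$ are the lengths of a $Cn\eta$-solution.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, let $\psi_a=p_v(\omega)$ if $a$ is a node of color $\omega$ in the patch of $v$, and let $\psi_a=0$ at all other nodes. This is consistent at the gaps because $d_\omega(\omega)=0$. The sum of $\psi$ over a patch triangle is zero. For an edge $e=(v,v')$ of color $\omega$, its sum over $\tau_e$ or $\tau_e'$ is
\begin{equation}\label{bow}
p_v(\omega)+p_v(\omega+1)+p_{v'}(\omega+2)=(p_{v'}-p_v)(\omega+2),
\end{equation}
which equals $\varphi_e$. So $z^*=\bar z+D\psi$ vanishes on the patches, equals $\varphi_e-l_e$ on $\tau_e$, and equals $r_e-\varphi_e$ on $\tau_e'$. On the rest of $\Omega_0$ it lies in $[0,6]$, as $|D\psi|\le3$. It vanishes outside $\Omega_0$ because $2h\le1/12$. Finally, $Bz^*=g$.

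For the second claim, note that $g$ vanishes at dead nodes. The six values of $z$ around a dead node are thus at least $-\eta$ and sum to at most $6\eta$, so $|z|\le11\eta$ on the patches. By Lemma \ref{lem:ker}, $\|z-\bar z-D\psi\|_\infty\le6n\eta$ for some $\psi$. Therefore $|D\psi|\le Cn\eta$ on the patches. If two patch triangles share a side, their remaining nodes have the same color, and the values of $\psi$ there differ by at most $Cn\eta$. Hence there are $p_v\in E$ with $|\psi_a-p_v(\omega)|\le Cn\eta$ for every node $a$ of color $\omega$ in the patch of $v$.

Let $e=(v,v')$ have color $\omega$. The value of $\psi$ at the gap gives $|(p_{v'}-p_v)(\omega)|\le Cn\eta$. By \eqref{bow}, both $z_{\tau_e}+l_e$ and $r_e-z_{\tau_e'}$ are within $Cn\eta$ of $(p_{v'}-p_v)(\omega+2)$. Since $z\ge-\eta$, and since two components determine an element of $E$, the claim follows.
\end{proof}

\subsection{Additive systems}
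We next pass to a more convenient language, modeled on circuit layouts \cite{thompson}.

\begin{definition}
An \emph{additive system} on a square array of cells consists of variables and equations. Each variable has an interval contained in $[-1,1]$ and occupies a set of cells that is connected through shared sides. Each equation has the form $x+x'=x''$, with repetitions allowed, and is placed in a cell occupied by its variables. A cell holds at most ten variables and ten equations. An \emph{$\eta$-solution} violates each equation and each interval by at most $\eta$.
\end{definition}

\begin{proposition}\label{prop:add}
There is an absolute power of two $\lambda$ with the following property. Identify the cells of an additive system with squares of side $\lambda h$ that are aligned with the mesh and lie in $[\frac13,\frac23]^2$. Then there is a control $\bar z$ whose restriction to a cell depends only on the position and contents of that cell, including the ordered list of variables that cross each side. Outside the array, $\bar z$ does not depend on the system. Each variable has, in each of its cells, a \emph{reading}: an affine function of one control value in that cell. With $g=B\bar z$, the following hold.
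\begin{enumerate}
\item If the system has a solution, then $g$ is regular and has a witness whose readings are this solution.
\item If $z$ is an $\eta$-preimage of $g$, then any choice of one reading per variable gives a $Cn^3\eta$-solution.
\end{enumerate}
\end{proposition}
\begin{proof}
Call an edge \emph{rigid} if its interval is $\{0\}$. For the moment we also allow \emph{free} edges, which have no interval. A free edge of color $\omega$ says exactly that its endpoints agree in the component $\omega$.

\emph{Variables.} In each cell, create a vertex $o$ and a vertex $v_x$ for each variable $x$ in that cell. Join $o$ to $v_x$ by an edge of color $0$ that carries the interval of $x$. Its length represents $x$. Join the copies of $o$, and those of each $v_x$, in adjacent cells by rigid edges. These pass through \emph{ports}, which are vertices at fixed dyadic positions in the interior of the common side, assigned according to a fixed order of the variables. After a translation, $p_o=0$ and $p_{v_x}=xd_0$.

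\emph{Equations.} We use von Staudt's construction of a sum. For $x+x'=x''$, add two vertices $y,y'$ and five free edges. Join $y$ to $o$ with color $1$ and to $v_{x'}$ with color $2$. This forces $p_y=-x'd_1$. Join $y'$ to $y$ with color $0$ and to $v_x$ with color $1$. This forces $p_{y'}=xd_0-x'd_1$. Finally, join $y'$ to $v_{x''}$ with color $2$. The difference $(x''-x)d_0+x'd_1$ is parallel to $d_2$ if and only if $x''=x+x'$.

\emph{Crossings.} Draw the graph of each cell in that cell, so that it meets the boundary only at the ports and has finitely many transversal crossings of two edges. By inserting rigid edges, we may assume that only rigid edges cross. Three observations remove these crossings.
\begin{itemize}
\item Two free edges of different colors may share a new vertex at their crossing, because any two components of a position can be prescribed independently.
\item A rigid edge is equivalent to two parallel free edges of distinct colors. It can therefore cross a free edge, by splitting locally into the two other colors.
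\item To cross two rigid edges, split the first into two free edges and apply the previous observation twice.
\end{itemize}
Next, replace each vertex of degree above four by a tree of rigid edges. The resulting plane graph can be redrawn along the lines of a sufficiently fine dyadic grid, with the ports fixed. One segment of each edge keeps its color and interval, and the other segments are rigid. A segment is reversed, when necessary, by negating its interval. Apart from the intervals, only finitely many cell graphs occur. So one refinement factor $\lambda/8$ serves for all cells.

\emph{Conclusion.} For a solution of the additive system, all positions are bounded by an absolute constant $C_1\ge1$. Divide all intervals by $C_1$, and give each free edge the interval $[-2,2]$, which these scaled solutions satisfy. We obtain a grid network, and we define $\bar z$ by \eqref{zbar}. Its locality is clear from the construction. The reading of $x$ is $\pm C_1(z_{\tau_e}+l_e)$, where $e$ is the segment that carries the interval of $x$ and the sign accounts for its orientation. The first claim follows from Lemma \ref{lem:net}.

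An $\eta$-preimage gives a $Cn\eta$-solution of the network. Within a cell, each relation derived above is a fixed linear combination of edge equations, so it holds up to $Cn\eta$. Two readings of one variable are connected through at most $n^2$ cells, and hence differ by at most $Cn^3\eta$. This proves the second claim.
\end{proof}

\subsection{Dense matrices}
An \emph{$L$-digit matrix} has entries in $[-1,1]$ that are multiples of $2^{1-L}$. We number rows, columns and vector components from zero.

\begin{lemma}\label{lem:mat}
Let $M$ be an $L$-digit $k\times k$ matrix. On any square array with at least $kL$ cells per side, there is an additive system, with variables $x_i,y_i$ that both occupy row $iL$ and column $iL$, such that the following hold. Every pair $(x,Mx)$ with $\|x\|_\infty\le1/k$ extends to a solution, and every $\eta$-solution satisfies $\|y-Mx\|_\infty\le3kL\eta$.
\end{lemma}
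\begin{proof}
Write $M_{ij}=\sum_{\ell=0}^{L-1}m_{ij\ell}2^{-\ell}$, where each digit is zero or the sign of $M_{ij}$. Let $x_{j,0}=x_j$. For $1\le\ell<L$, a new variable $x_{j,\ell}$ occupies column $jL+\ell$ and the first cell of the preceding column. In that cell we place the equation $x_{j,\ell}+x_{j,\ell}=x_{j,\ell-1}$.

Along row $iL$ we place partial sums, each occupying at most two consecutive cells. The first has the interval $\{0\}$, and the last is identified with $y_i$. In column $jL+\ell$, consecutive sums $\pi,\pi'$ are related by $\pi'=\pi+m_{ij\ell}x_{j,\ell}$. For the digits $\pm1$ this is an admissible equation. For the digit $0$ we use an extra variable with the interval $\{0\}$. All remaining intervals are $[-1,1]$. A cell holds at most nine variables and two equations.

If $\|x\|_\infty\le1/k$, all partial sums lie in $[-1,1]$. In an $\eta$-solution, $|x_{j,\ell}-2^{-\ell}x_j|\le\eta$ by induction. So each of the $kL$ additions in a row contributes at most $2\eta$ to the error, which starts at no more than $\eta$.
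\end{proof}

\begin{theorem}\label{thm:lp}
Let Assumption \ref{ass} hold. Let $M$ be an $L$-digit $k\times k$ matrix, let $\zeta\in[-k,k]^k$, and suppose that $X=\{x\in[-1,1]^k:Mx\le\zeta\}$ is nonempty. There are a mesh with $n=O(kL)$ and a map $\Phi:\rr^\cT\to\rr^k$, each component of which is an affine function of one control value, with the following properties.
\begin{enumerate}
\item For $\alpha=0$ and some target bounded by $w_{\max}$, $\Phi$ maps the set of minimizers of \eqref{obj} onto $X$.
\item Given $\epsilon\in(0,1]$, one can compute $\Phi$ and a target bounded by $w_{\max}$ with $O(n^2\log^2(n/\epsilon))$ arithmetic operations, such that for $0\le\alpha\le\epsilon$ and every $\epsilon$-minimizer $z$, the point $\Phi(z)$ violates the inequalities of $X$ by at most $Cn^8\sqrt\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Lemma \ref{lem:mat}, give $x_i$ the interval $[-1/k,1/k]$ and $y_i$ the interval $[-1,\zeta_i/k]$. Proposition \ref{prop:add} yields a regular load, at the cost $O(n^2)$. Let $\Phi(z)$ be $k$ times the vector of readings of the $x_i$ at $z/\rho$. Lemma \ref{lem:load} with $\epsilon=0$ gives the first claim for the target $\bar w$.

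For the second claim, we approximate $\bar w$ within $\sqrt\epsilon$ by $O(\log(2/\epsilon))$ iterations of \eqref{picard}, each with a fast Poisson solver. By Lemma \ref{lem:load} and Proposition \ref{prop:add}, an $\epsilon$-minimizer gives a $Cn^6\sqrt\epsilon$-solution of the additive system. Lemma \ref{lem:mat} and the rescaling multiply this error by $O(k^2L)\le Cn^2$.
\end{proof}

Suppose that some algorithm computed $\epsilon$-minimizers for $\alpha=0$ in $|\cT|^{1+o(1)}\log^{O(1)}(1/\epsilon)$ operations. Then dense systems of $k$ inequalities or equations with $O(\log k)$ digits could be solved on $[-1,1]^k$, to inverse polynomial accuracy, in $k^{2+o(1)}$ operations. No such algorithm is known to us; compare \cite{cls}. This obstruction applies to every solver, but it is conditional. The next section gives an unconditional one.

\section{Lower bounds}\label{sec:low}

\subsection{Products of random orthogonal matrices}
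Let $s\ge8$, and let $U_1,\dots,U_T$ be independent Haar-distributed orthogonal $s\times s$ matrices. Fix a unit vector $x_0$ and set $x_j=U_jx_{j-1}$. Player $j$ knows $U_j$. The players run a deterministic, measurable protocol with $R$ rounds of simultaneous broadcasts as in Definition \ref{def:block}, and each sends at most $b$ bits.

Let $\cF_t$ be the finite $\sigma$-algebra generated by the first $t$ rounds. The inputs that produce a given transcript form a product set. Hence $U_1,\dots,U_T$ are independent given $\cF_t$. The $j$th factor of the product set, and with it the conditional law of $U_j$, is determined by the first $t-1$ rounds and the message of player $j$ in round $t$.

We first show that a player can make $U_jy$ predictable only on a subspace of dimension $O(b/s)$. The greedy construction is in the spirit of the density-restoring steps in lifting theorems \cite{gpw}. Put $\theta=2^{-37}$.

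\begin{lemma}\label{lem:exposed}
For each $j$ there are random subspaces $\{0\}=W_0\subset W_1\subset\dots\subset W_R\subset\rr^s$ with the following properties.
\begin{enumerate}
\item $W_t$ is determined by the first $t-1$ rounds and the message of player $j$ in round $t$.
\item For every $y\in\rr^s$ and every orthogonal projection $P$ of rank at most $s/4$,
\begin{equation}\label{spread}
\EE\bigl[|(I-P)U_jy|^2\bigm|\cF_t\bigr]\ge\theta\,|P_{W_t}^\perp y|^2 .
\end{equation}
\item $\EE\dim W_R\le4b/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=U_j$. For $t=0$, the left side of \eqref{spread} is at least $\frac34|y|^2$. For $t\ge1$, start from $W=W_{t-1}$. As long as some pair $(y,P)$ violates \eqref{spread} for the current $W$, normalize it so that $|P_W^\perp y|=1$, record it, and add $y$ to $W$. Once $\dim W\ge s/4$, replace $W$ by $\rr^s$. The final space is $W_t$. We make all choices as functions of $W$ and the conditional law of $U$. The first two properties then hold.

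Let $(y_i,P_i)$, $1\le i\le m$, be the random list of all recorded pairs, so that $\dim W_R\le4m$. Put $Y_i=|(I-P_i)Uy_i|^2$, and let $Z$ be the number of indices with $Y_i\le2\theta$. If the $i$th pair is recorded at time $t$, then $\EE[Y_i\mid\cF_t]<\theta$. This event belongs to $\cF_t$, so $\EE\sum_{i\le m}Y_i\le\theta\,\EE m$. Since $\sum_iY_i\ge2\theta(m-Z)$, we obtain
\begin{equation}\label{half}
\EE Z\ge\tfrac12\EE m .
\end{equation}

Now fix one possible list, and let $U$ have its unconditional Haar law. Let $V=\operatorname{span}\{y_1,\dots,y_{i-1}\}$ and condition on $U|_V$, which determines $Y_1,\dots,Y_{i-1}$. Then $Uy_i$ is a fixed vector plus a uniform point $\xi$ on the unit sphere of $(UV)^\perp$. This space has dimension $d>3s/4$, and it meets $\ker P_i$ in dimension at least $s/2$. Choose a subspace $V'$ of this intersection with even dimension $k\in[s/4,s/2]$. Then $k\le d-2$, so the density of $P_{V'}\xi$ is at most
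\[
\frac{\Gamma(d/2)}{\pi^{k/2}\,\Gamma((d-k)/2)}\le\Bigl(\frac d{2\pi}\Bigr)^{k/2}.
\]
The event $Y_i\le2\theta$ confines $P_{V'}\xi$ to a ball of radius $\sqrt{2\theta}$, whose volume is at most $(4\pi\mathrm e\theta/k)^{k/2}$. Its conditional probability is therefore at most $(8\mathrm e\theta)^{s/8}\le2^{-4s}$. Successive conditioning gives $\EE\,2^{4sZ-m}\le1$ for this fixed list.

Given the matrices of the other players, at most $2^b$ transcripts, and hence at most $2^b$ lists, are possible. For the actual list, it follows that $\EE\,2^{4sZ-m}\le2^b$. Jensen's inequality and \eqref{half} yield $(2s-1)\EE m\le b$. Thus $\EE m\le b/s$.
\end{proof}

\begin{theorem}\label{thm:chain}
Every $\cF_R$-measurable unit vector $\hat x$ satisfies
\[
\EE(\hat x^\top x_T)^2\le\frac4s+\frac{16b}{s^2}+\frac{R+1}{\theta T}.
\]
\end{theorem}
\begin{proof}
For $0\le j\le T$ and $0\le t\le R$, define
\[
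\Sigma_j(t)=\EE[x_jx_j^\top\mid\cF_t],\qquad H_j(t)=\bigl(\Sigma_j(t)-\tfrac4sI\bigr)_+,\qquad\kappa_j(t)=\EE\tr H_j(t),
\]
where $(\cdot)_+$ is the positive part of a symmetric matrix. Since $\tr\Sigma_j(t)=1$, the rank of $H_j(t)$ is at most $s/4$, and $0\le\kappa_j(t)\le1$. The number $\kappa_j(t)$ measures how much is known about $x_j$ after round $t$. With the subspaces $W_t$ of player $j$, let
\[
\ell_j(t)=\EE\tr\bigl(P_{W_t}^\perp H_{j-1}(t)\bigr)\ge0 .
\]

\emph{Step 1: Knowledge outside $W_t$ is partly lost.} Let $P$ project onto the range of $H_j(t)$. The vector $x_{j-1}$ is independent of $U_j$ given $\cF_t$, and $U_j$ is orthogonal. Hence
\[
\Sigma_j(t)-\tfrac4sI=\EE\bigl[U_j\bigl(\Sigma_{j-1}(t)-\tfrac4sI\bigr)U_j^\top\bigm|\cF_t\bigr]\preceq\EE\bigl[U_jH_{j-1}(t)U_j^\top\bigm|\cF_t\bigr].
\]
Take the trace against $P$, and apply \eqref{spread} to the eigenvectors of $H_{j-1}(t)$. This gives
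\[
\tr H_j(t)\le\tr H_{j-1}(t)-\theta\tr\bigl(P_{W_t}^\perp H_{j-1}(t)\bigr),
\]
and therefore $\kappa_j(t)\le\kappa_{j-1}(t)-\theta\ell_j(t)$. Summing over $j$ and $t$, we find a player $j$ with
\begin{equation}\label{good}
\sum_{t=0}^R\ell_j(t)\le\frac{R+1}{\theta T}.
\end{equation}

\emph{Step 2: The subspaces of this player capture little of $x_{j-1}$.} For $t\ge1$, let $Q_t=P_{W_t}-P_{W_{t-1}}$. By the first property in Lemma \ref{lem:exposed}, $Q_t$ is independent of $x_{j-1}$ given $\cF_{t-1}$. Since $\Sigma_{j-1}\preceq\frac4sI+H_{j-1}$ and $0\preceq Q_t\preceq P_{W_{t-1}}^\perp$, we have
\[
\EE|Q_tx_{j-1}|^2=\EE\tr\bigl(Q_t\Sigma_{j-1}(t-1)\bigr)\le\tfrac4s\,\EE\tr Q_t+\ell_j(t-1).
\]
The projections $Q_t$ are mutually orthogonal and sum to $P_{W_R}$. Using $H_{j-1}\preceq\Sigma_{j-1}$, the third property in Lemma \ref{lem:exposed}, and \eqref{good}, we conclude that
\[
\kappa_{j-1}(R)\le\EE|P_{W_R}x_{j-1}|^2+\ell_j(R)\le\frac{16b}{s^2}+\frac{R+1}{\theta T}.
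\]
Finally, $\EE(\hat x^\top x_T)^2=\EE\,\hat x^\top\Sigma_T(R)\hat x\le\frac4s+\kappa_T(R)$, and $\kappa_T(R)\le\kappa_{j-1}(R)$ by Step 1.
\end{proof}

\subsection{The control problem}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $0\le\alpha\le h^{20}$ and $\log^5n\le\sigma\le n/\log n$. Then every block algorithm that solves \eqref{obj} satisfies
\[
R\ge c\,\frac{n^2}{\sigma^2}\qquad\text{or}\qquad b\ge c\,\frac{\sigma^2}{\log^2n}.
\]
\end{theorem}
\begin{proof}
The blocks contained in $[\frac13,\frac23]^2$ form a square array of $T\ge cn^2/\sigma^2$ blocks. Number them row by row, in alternating directions, so that consecutive blocks share a side. Let $L=4\log n$ and $s=\lfloor\sigma/(\lambda L)\rfloor$. We turn the algorithm into a protocol for Theorem \ref{thm:chain}, in which player $j$ acts as the processor of block $j$. The remaining processors receive no private input, so every player can simulate them.

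\emph{The instance.} Player $j$ rounds $U_j$ to an $L$-digit matrix $M_j$, with an error of at most $2n^{-3}$ in the spectral norm. Since $T\le n^2$, all products of consecutive $M_j$ have norm at most $2$. In block $j$ we place the system of Lemma \ref{lem:mat} for the relation $y^j=M_jy^{j-1}$. A component of $y^j$ occupies the same row and column in blocks $j$ and $j+1$, so its cells are connected. We fix $y^0=x_0/(2s)$ by one-point intervals, where $x_0$ is a coordinate vector. The combined system is solvable, because the exact vectors satisfy $|y^j|\le1/s$. Proposition \ref{prop:add} gives a regular load $g=B\bar z$.

\emph{The protocol.} The variables that cross block boundaries do not depend on the matrices, so each processor knows $\bar z$ on its block. The entries of $\bar z$ come from a known set of bounded size. One round with $O(\sigma)$ bits thus gives each processor its part of $g$. Next, the processors perform $O(\log n)$ iterations of \eqref{picard} by Lemma \ref{lem:lin} and evaluate \eqref{target}. They obtain a distributed target with $\|w-\bar w\|_\infty\le h^{10}$, and hence $\|w\|_\infty\le w_{\max}$. They run the given algorithm on this target. Finally, player $T$ takes the readings of $y^T$ at $z/\rho$, where $z$ is the output. This player multiplies them by $2s$, clips them to $[-1,1]$, and broadcasts them with accuracy $1/n$. Let $\hat x$ be the normalization of the broadcast vector, or any fixed unit vector if it is zero. In total, the protocol uses $R+O(\log n)$ rounds and $b+O(\sigma\log^2n)$ bits per player.

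\emph{Accuracy.} Suppose that the algorithm succeeds. By Lemma \ref{lem:load} with $\epsilon=h^{20}$ and Proposition \ref{prop:add}, the readings form a $Cn^{-4}$-solution. By Lemma \ref{lem:mat}, they satisfy $|y^j-M_jy^{j-1}|\le Cs^{3/2}Ln^{-4}$. Since $T(sL)^2\le n^2$, this gives
\[
|2sy^T-x_T|\le C\bigl(Ts^{5/2}Ln^{-4}+Tn^{-3}\bigr)\le C/n .
\]
We may fix the shared random string so that the success probability over $U_1,\dots,U_T$ is at least $2/3$. The protocol is then deterministic, and it is measurable because it depends only on the rounded matrices. For large $n$, Theorem \ref{thm:chain} gives
\[
\frac12\le\EE(\hat x^\top x_T)^2\le\frac4s+\frac{16(b+C\sigma\log^2n)}{s^2}+\frac{R+C\log n}{\theta T}.
\]
Here $s\ge c\sigma/\log n$, $\sigma\ge\log^5n$ and $T\ge c\log^2n$. The terms that contain neither $b$ nor $R$ are thus $O(1/\log n)$. Hence $16b/s^2\ge1/5$ or $R/(\theta T)\ge1/5$.
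\end{proof}

By Proposition \ref{prop:upper}, the bound on $b$ is sharp up to a factor $O(\log^3n)$. For algorithms with few rounds, the nonsmooth term thus raises the necessary communication from the perimeter of a block to its area.

\begin{corollary}\label{cor:cycles}
Let Assumption \ref{ass} hold and let $0\le\alpha\le h^{20}$. Suppose that a multilevel method in the sense of Definition \ref{def:ml} solves \eqref{obj} with $m$ cycles of index $\gamma=2^\mu\in[1,4)$. Then
\[
m=\tOm\bigl(h^{-2/(3+\mu)}\bigr)\quad\text{if }\mu\le1,\qquad m=\tOm\bigl(h^{-(2-\mu)/2}\bigr)\quad\text{if }\mu\ge1 .
\]
In particular, $\tOm(h^{-2/3})$ V-cycles or $\tOm(h^{-1/2})$ W-cycles are necessary.
\end{corollary}
\begin{proof}
Lemma \ref{lem:cycle} and Theorem \ref{thm:main} give $m=\tOm(\min\{n^2\sigma^{-2-\mu},\sigma^{2-\max\{1,\mu\}}\})$. Choose $\sigma$ within a factor two of $n^{2/(3+\mu)}$ if $\mu\le1$, and of $n^{1/2}$ otherwise.
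\end{proof}

The initial gap $F(0)-\min F$ is at most $w_{\max}^2/2$. If each V-cycle reduces the gap by the factor $1-\delta$ for all targets bounded by $w_{\max}$, then $O(\delta^{-1}\log n)$ cycles suffice. In the setting of Corollary \ref{cor:cycles}, this forces $\delta=\tO(h^{2/3})$.

\begin{remark}
Lexicographic Gauss--Seidel smoothing is not covered by Definition \ref{def:ml}, but Theorem \ref{thm:main} still applies. With a bounded stencil, a sweep on level $j$ splits into $O(n2^{-j})$ wavefronts, and each node near a block boundary is broadcast $O(1)$ times. A V- or W-cycle then takes $\tO(n)$ rounds and $\tO(\sigma)$ bits. Choosing $\sigma\approx n^{1/3}$ shows that $\tOm(h^{-1/3})$ cycles are necessary.
\end{remark}

\begin{remark}
The case $\nu=0$, $K=\infty$ shows that the $L^1$-term alone causes the difficulty. So do the control bounds alone. For $\nu=\beta=0$ and $K<\infty$, take $\bar w=S(\rho z^*-K)$ and enlarge $w_{\max}$ accordingly. Comparison with the control $\rho z^*-K$ proves Lemma \ref{lem:load} with $(z+K)/\rho$ in place of $z/\rho$. The proofs of Theorems \ref{thm:lp} and \ref{thm:main} are otherwise unchanged.
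\end{remark}

\section{Conclusion}
For sparse control with piecewise constant controls and mass-lumped piecewise linear states, the target alone can program the optimal controls to carry out arbitrary linear computations. As a consequence, no multilevel method in the sense of Definition \ref{def:ml} with cycle index below $4$ contracts uniformly in the mesh size, the Tikhonov parameter and the target, whatever its coarse model. Moreover, a nearly linear-time solver for $\alpha=0$ would give one for dense linear programs.

A robust convergence theory for such methods must therefore use additional structure, for example a lower bound on $\alpha$ in terms of $h$, regularity of the active sets, or another discretization. Our construction relies on the kernel of the load matrix $B$. It does not cover nodal controls or the variational discretization \cite{hinze}. We also do not know whether the exponents in Corollary \ref{cor:cycles} are optimal, or whether an unconditional bound holds for sequential sweeps whose order depends on the data.

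\end{document}
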